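\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}

\title{Achieving Pareto Optimality in Polynomial Time\\ with Finitely Many Moods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that keep only a benchmark and a mood can learn to maximize social welfare in an unknown game, but the classical guarantees are asymptotic. A recent single-bit rule has an explicit guarantee, yet it needs $|A|^{\Omega(n/\Delta)}$ stages to resolve a welfare gap $\Delta$ among $n$ agents with joint action set $A$. We determine when bounded memory is compatible with time polynomial in $|A|$. For each $k$ and all large $n$, we give a single-bit rule with $O(k)$ moods that comes within $n^{-k}$ of the optimal welfare after $|A|\,n^{O(k)}$ stages, in every game with at most $n$ actions per agent. This matches centralized search up to a factor polynomial in $n$. The agents are identical, have no clock, and may start in any state. In interdependent games the bit can be removed and the time remains polynomial in $|A|$. Conversely, no bounded-memory rule of this kind attains accuracy $n^{-\omega(1)}$ in polynomial time. With noisy payoffs, the best accuracy attainable with $s$ moods is $n^{-\Theta(s)}$.
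\end{abstract}

\noindent\textbf{Index Terms:} Pareto efficiency, payoff-based learning, finite memory, single-bit communication

\section{Introduction}

A group of agents can learn to maximize the sum of its payoffs in a game that none of them knows. Marden, Young and Pao \cite{myp} showed this with a rule in which each agent keeps a benchmark action, a benchmark payoff and one of two moods. Such rules need no clock, no identities and no initialization, and an agent's memory does not grow with the system. Their guarantees, however, concern the limit of vanishing experimentation. We ask whether a rule of this kind can be fast. An arbitrary game may hide its optimum anywhere in the joint action set $A$, so fast must mean polynomial in $|A|$.

Related mood dynamics select efficient equilibria \cite{py}, control wind farms \cite{wind}, and use binary messages to relax the assumptions on the game \cite{mb}. Fast convergence is known in special potential games \cite{shah,borowski}. Regret bounds without communication are known in multi-player bandits \cite{got,sic}, where the players follow a common schedule and keep growing statistics. Closest to our work, Kiremitci, Donmez and Sayin \cite{kds} obtain a finite-time guarantee in arbitrary games from one satisfaction bit per agent and stage. Their rule, SBC-PE, has since been extended to stochastic games and dynamic networks \cite{kds2,ks}. It uses a clock and counters, and it separates the optimum from its competitors through probabilities that are exponential in the welfare. We show that it therefore needs $|A|^{\Omega(n/\Delta)}$ stages when the gap is $\Delta$.

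We introduce \emph{Finite-Mood Coordination (FMC)} dynamics. An agent stores two actions and one of $O(k)$ moods, and hears only whether all agents are content. FMC comes within $n^{-k}$ of the optimal welfare after $|A|\,n^{O(k)}$ stages (Theorem~\ref{thm:main}). It tolerates noise and multiple maximizers, and it matches local search after only $n^{O(k)}$ stages. A variant with one benchmark payoff needs no communication and takes $|A|^7n^{O(k)}$ stages in every interdependent game (Theorem~\ref{thm:silent}), which is the setting of \cite{myp}. To our knowledge, no rule with a bounded number of moods was known to run in polynomial time in either setting.

The accuracy $n^{-O(1)}$ cannot be improved. Theorem~\ref{thm:lower} gives a lower bound for every rule with finitely many moods and stored observations, however its probabilities depend on the payoffs. The same argument shows that, for a fixed number of agents, every such rule has worst-case regret at least $T/(\log T)^{O(1)}$. This includes the rules of \cite{myp,py}, however their experimentation rates are tuned to $T$.

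Several ingredients come from elsewhere. Testing a challenger against an incumbent is the safe experimentation scheme used in \cite{wind}. Storing a counter across a population is standard in population protocols \cite{pop} and beeping networks \cite{beeps}. Our silent rule combines the spreading of discontent in \cite{myp} with the refractory phase of excitable media \cite{gh}. The lower bounds adapt finite-automaton arguments from \cite{hc,lr,ds}. The main new difficulty is reliability. A shared counter fails with probability $n^{-O(1)}$, whereas the optimum must survive exponentially many challenges. We close this gap with one additional bit of mood, which makes the probability of adopting a worse joint action at most $n^{-2n}$.

Section~\ref{sec:problem} defines the model and Section~\ref{sec:algorithm} the dynamics. Section~\ref{sec:results} proves the upper and lower bounds. Section~\ref{sec:example} compares FMC with SBC-PE on an explicit game, and Section~\ref{sec:conclusion} discusses what remains open.

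\section{Problem Formulation}\label{sec:problem}

Each agent $i\in N=\{1,\dots,n\}$ has a finite action set $A_i$ and a utility $u_i:A\to[0,1]$, where $A=\prod_iA_i$. Welfare weights are absorbed into the utilities. The welfare, its maximum, and the regret of the joint actions $a^1,\dots,a^T$ are
\begin{equation}
W(a)=\sum_{i\in N}u_i(a),\qquad W^*=\max_{a\in A}W(a),\qquad R_T=\sum_{t=1}^T\bigl(W^*-W(a^t)\bigr).
\end{equation}
At stage $t$, agent $i$ observes its own payoff $u_i^t$. Payoffs are \emph{exact} if $u_i^t=u_i(a^t)$. They are \emph{noisy} if $(u_i^t)_{i\in N}$ is drawn afresh from a distribution on $[0,1]^n$ that depends only on $a^t$ and has mean $(u_i(a^t))_{i\in N}$.

In a \emph{finite-memory rule}, an agent's state consists of one of $s$ moods, at most $r$ registers holding its own actions, and at most $r$ registers holding its own payoffs. At each stage the agent
\begin{enumerate}[noitemsep]
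\item draws an action and observes its payoff;
\item draws a bit $m_i^t\in\{0,1\}$ and observes the unanimity bit $m^t=\prod_{j\in N}m_j^t$;
\item draws its next state.
\end{enumerate}
A payoff register can receive only the current payoff or the content of a payoff register. Each draw uses private randomness. Its distribution may be any function of the agent's action set, its state, and what it has drawn and observed in the current stage. It may also involve design parameters such as $n$, but not the time $t$ or the index $i$. A rule is \emph{silent} if it makes no use of the bits.

Following \cite{myp}, a game is \emph{interdependent} if, for every $a\in A$ and every nonempty $I\subsetneq N$, there are $i\notin I$ and $a_I'$ with $u_i(a_I',a_{-I})\neq u_i(a)$. We assume this only for silent rules.

\section{Algorithm}\label{sec:algorithm}

Fix an integer $k\geq1$ and the target accuracy $\Delta=n^{-k}$. The parameters of FMC are
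\begin{equation}\label{eq:parameters}
\delta=\Delta/2,\quad D=k+3,\quad p=n^{-3},\quad \alpha=n^{-2k-11},\quad \zeta=n^{-5k-28},\quad \nu=n^{-6k-31}.
\end{equation}
We say that an agent \emph{calls} if it sends $m_i^t=0$, and that a call is \emph{heard} if $m^t=0$.

\begin{algorithm}[t]
\caption{Finite-Mood Coordination (FMC) for agent $i$}\label{alg:fmc}
Each \textbf{call} instruction takes one round, whether or not the agent calls, and ``heard'' refers to the latest such instruction. The agent plays $\bar a_i$ unless stated otherwise.
\begin{algorithmic}
\Loop
 \State \textbf{repeat call} with probability $\nu$ \textbf{until} heard \Comment{idle}
 \State \textbf{call} with probability $1/n$ \Comment{trial}
 \State $b_i\gets\bar a_i$; redraw $b_i$ uniformly, surely if heard and with probability $1/n$ otherwise
 \State become unconvinced
 \While{\textsc{Duel} returns $+1$}
  \State become convinced with probability $p$ (a convinced agent stays convinced)
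  \State \textbf{call} if unconvinced
  \State \textbf{if} not heard \textbf{then} set $\bar a_i\gets b_i$ and leave the while loop \Comment{adoption}
 \EndWhile
\EndLoop
\Statex
\Procedure{Duel}{}
 \State draw $g_i$ uniformly from $\{0,\dots,D-1\}$; $f_i\gets\ind{g_i=0}$; $z_i\gets0$
 \Loop
  \State play $b_i$ and \textbf{call} with probability $\alpha u_i^t$; $\sigma\gets\ind{\text{heard}}$
  \State play $\bar a_i$ and \textbf{call} with probability $\alpha(u_i^t+\delta/(2n))$; $\sigma\gets\sigma-\ind{\text{heard}}$
  \If{$\sigma\neq0$}
   \State run \textsc{Add}$(\sigma)$; \textbf{if} it overflows \textbf{then return} $\sigma$
  \EndIf
 \EndLoop
\EndProcedure
\Statex
\Procedure{Add}{$\sigma$} \Comment{$i$ is \emph{eligible} if $g_i=0$ and $z_i\neq\sigma$}
 \Loop
  \State \textbf{call} if eligible
  \If{heard}
   \State \textbf{repeat call} with probability $\alpha$ if eligible \textbf{until} heard \Comment{selection}
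   \State \textbf{if} $i$ is eligible and has just called \textbf{then} $z_i\gets z_i+\sigma$
   \State \textbf{repeat} \textsc{Shift} \textbf{until} heard
   \State \textbf{return} without overflow
  \EndIf
  \State \textbf{if} $g_i=0$ \textbf{then} $z_i\gets0$
  \State \textsc{Shift}; \textbf{if} heard \textbf{then return} with overflow
 \EndLoop
\EndProcedure
\Statex
\Procedure{Shift}{}
 \State $g_i\gets(g_i-1)\bmod D$; \textbf{call} if $g_i=0$ and $f_i=1$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:fmc} lists the program. The agents are usually idle and play an \emph{incumbent} $\bar a$. Occasionally they begin a \emph{trial} of a \emph{challenger} $b$. A trial is a sequence of \emph{duels}, each of which compares $W(b)$ with $W(\bar a)$ by means of a random walk. No agent can store the position of this walk, so it is spread over the tokens $z_i\in\{-1,0,1\}$. Each win convinces each agent with a small probability, and one loss ends the trial. The challenger is adopted only when everyone is convinced.

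\emph{Synchronization.} A \emph{round} consists of a \emph{work stage}, in which the instruction is executed, and a \emph{guard stage}, in which the agent plays $\bar a_i$ and does not call. The one exception is that, in each work stage, an agent raises an \emph{alarm} with probability $\zeta$. It then calls in this stage and the next, whatever the program says. Every agent remembers the previous value of $m^t$. On hearing calls in two consecutive stages, it \emph{resets}: it cancels any alarm of its own, returns to the idle instruction, and treats the next stage as a guard stage. A reset does not change $\bar a_i$.

The variables $\bar a_i$ and $b_i$ occupy two action registers. The variable $g_i$ takes $D$ values, and all the remaining variables, including the position in the program, take a bounded number of values. Thus FMC is a finite-memory rule with $O(k)$ moods and no payoff register.

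\emph{Silent FMC.} Without communication, we encode $m^t$ in the length of the pause between two waves of random play. Each agent keeps an FMC state, a benchmark payoff $\bar u_i$, and one of the four phases below. For a parameter $\rho$ chosen in Theorem~\ref{thm:silent}, let $\theta_j=\rho^j/|A|$. At every stage each agent tosses five independent coins, where coin $j\in\{1,\dots,5\}$ succeeds with probability $\theta_j$. An agent that is not excited plays the action prescribed by its FMC state.
\begin{itemize}[noitemsep]
\item An \emph{excited} agent plays uniformly at random. On coin 1 it becomes resting.
\item A \emph{resting} agent waits for coin 2. It then stores its current payoff in $\bar u_i$, uses this payoff to decide whether it would call in FMC, and becomes early.
\item An \emph{early} agent becomes excited if its payoff differs from $\bar u_i$, or if it would call and coin 3 succeeds. In doing so, it updates its FMC state as if a call had been heard. Otherwise, on coin 4 it becomes late.
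\item A \emph{late} agent becomes excited if its payoff differs from $\bar u_i$ or coin 5 succeeds. In doing so, it updates its FMC state as if no call had been heard.
\end{itemize}

\section{Results}\label{sec:results}

We first analyze FMC, then remove the communication, and finally prove the converse. The upper bounds use the following assumption, which places no condition on the payoffs.

\begin{assumption}\label{assm}
The number of agents $n$ is sufficiently large in terms of $k$, and $|A_i|\leq n$ for all $i$.
\end{assumption}

The first lemma shows that alarms synchronize the agents without harming the incumbent.

\begin{lemma}\label{lem:reset}
From every initial state, FMC has the following properties.
\begin{enumerate}[label=(\roman*),noitemsep]
\item From stage 2 on, every reset is common to all agents. Calls are never heard in three consecutive stages.
\item For $L\geq9$, a common reset occurs within $L$ stages with probability at least $1-e^{-\zeta L/3}$.
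\item After a common reset, all agents always execute the same instruction. Resets then occur exactly in the rounds with an alarm, and such a round leaves $\bar a$ unchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
After stage 1 all agents remember the same bit, so they reset together. Nobody calls in the stage after a common reset. This proves (i).

If there is no reset in stages $2,\dots,L$, then agent 1 has at least $L/3$ work stages among $2,\dots,L-1$. An alarm in any of them would force a reset in that stage or the next. This proves (ii).

The control flow depends only on the common bits, so agents that have reset together stay together. A guard stage then carries a call only if an alarm was raised in the preceding work stage. In that case the agents reset and an additional silent guard stage follows. No other pair of consecutive calls is possible. Finally, adoption requires a work stage with no call, which an alarm rules out.
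\end{proof}

By (iii), an alarm can only cut a trial short. The next two lemmas therefore consider synchronized agents with alarms switched off. Call a challenger $b$ \emph{good} if $W(b)\geq W(\bar a)+\delta$, and \emph{bad} if $W(b)\leq W(\bar a)$.

\begin{lemma}\label{lem:duel}
Under Assumption~\ref{assm}, let the challenger be good or bad. With probability at least $1-n^{-5}$, a duel ends within $n^{5k+21}$ rounds and returns $+1$ in the good case and $-1$ in the bad case.
\end{lemma}

\begin{proof}
\emph{The counter.} Let group $\ell$ consist of the $h_\ell$ agents that initially draw $g_i=\ell$. By the Chernoff bound, all $h_\ell$ are at least $n/(2D)$, except with probability $De^{-n/(8D)}$. Condition on such a draw, and set
\[
H_\ell=\prod_{j<\ell}(h_j+1),\qquad H=H_D,\qquad Z=\sum_{\ell=0}^{D-1}H_\ell\sum_{i\in\text{group }\ell}z_i .
\]
Then $n^{k+2}\leq H\leq n^{k+3}$. Since $\sum_{j<\ell}H_jh_j=H_\ell-1$, we have $|Z|\leq H-1$, and $Z=\sigma(H-1)$ holds exactly when every token equals $\sigma$.

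After $\ell<D$ shifts, the agents with $g_i=0$ are those of group $\ell$. The call in \textsc{Shift} is first heard at the $D$th shift, which restores all the $g_i$. Hence \textsc{Add}$(\sigma)$ visits the groups in order until it finds a group $\ell$ with an eligible agent, and it clears the tokens of the earlier groups. Clearing subtracts $\sigma(H_\ell-1)$ from $Z$. If exactly one agent is then selected, its move adds $\sigma H_\ell$, so the net change is $\sigma$. An overflow occurs exactly when $Z=\sigma(H-1)$.

Call a selection with several callers a \emph{collision}. Consider the ideal duel in which only the caller of lowest index moves its token. It agrees with the real duel until the first collision. In the ideal duel, $Z$ is a random walk started at $0$, whose steps are the nonzero values of $\sigma$. The output is the side through which the walk leaves $(-H,H)$.

\emph{The drift.} If agents call independently with probabilities of sum $x$, a call is heard with probability between $x-x^2/2$ and $x$. In both measurement rounds, $x\leq2n\alpha$. Averaging over the payoff noise gives
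\[
\bigl|\E[\sigma]-\alpha\bigl(W(b)-W(\bar a)-\delta/2\bigr)\bigr|\leq2n^2\alpha^2\leq\alpha\delta/4 .
\]
Thus $\E[\sigma]\geq\alpha\delta/4$ in the good case and $\E[\sigma]\leq-\alpha\delta/4$ in the bad case. In both cases, $\alpha\delta/4\leq P(\sigma\neq0)\leq3n\alpha$. The steps of the walk are independent and identically distributed, and their mean in the correct direction is
\[
\beta\geq\delta/(12n)=n^{-k-1}/24 .
\]
By the gambler's ruin formula, the walk leaves through the wrong side with probability at most $\bigl(\frac{1-\beta}{1+\beta}\bigr)^H\leq e^{-2\beta H}\leq e^{-n/12}$. By Wald's identity, its expected number of steps is at most $H/\beta\leq24n^{2k+4}$.

\emph{Collisions and duration.} Given the caller of lowest index, a selection is a collision with probability at most $n\alpha$. So some collision occurs with probability at most $24n^{2k+5}\alpha=24n^{-6}$. Given the past, one step takes at most $8/(\alpha\delta)+1/\alpha+2D\leq17n^{3k+11}$ rounds in expectation. The ideal duel therefore has expected length at most $408n^{5k+15}$, and it exceeds $n^{5k+21}$ rounds with probability at most $408n^{-6}$. The four error terms sum to at most $n^{-5}$.
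\end{proof}

An error of $n^{-5}$ is too large by itself, because a lost optimum may take about $|A|$ trials to find again. The requirement that everyone be convinced makes harmful errors much rarer, at only polynomial cost.

\begin{lemma}\label{lem:trial}
Under Assumption~\ref{assm}, a good challenger is adopted within $n^{5k+26}$ rounds with probability at least $1-2/n$. A bad challenger is adopted with probability at most $n^{-2n}$.
\end{lemma}

\begin{proof}
Given $\bar a$ and $b$, generate an infinite sequence of independent duels. Independently, give each agent an infinite sequence of conviction coins.

For a good challenger, Lemma~\ref{lem:duel} shows that the first $n^4$ duels are all won on time with probability at least $1-1/n$. After $n^4$ wins, some agent is still unconvinced with probability at most $n(1-p)^{n^4}\leq ne^{-n}$. The number of rounds used is at most $2+n^4(n^{5k+21}+1)\leq n^{5k+26}$.

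For a bad challenger, let $Y$ be the length of the initial run of wins. Then $P(Y\geq j)\leq e^{-j}$, so $Y$ is stochastically dominated by a standard exponential variable and $\E[Y^n]\leq n!$. Adoption requires each of the $n$ agents to succeed on one of its first $Y$ coins. Its probability is therefore at most
\[
\E[(pY)^n]\leq p^nn!\leq n^{-2n}.\qedhere
\]
\end{proof}

Let $Q(a,\cdot)$ be the law of the challenger when the incumbent is $a$ and there is no alarm. The next proposition shows that FMC, alarms included, performs as well as hill climbing with proposals from $Q$.

\begin{proposition}\label{prop:climb}
Let Assumption~\ref{assm} hold, and let $w\leq W^*$ and $q\in[n^{-n-1},1]$. Suppose that
\[
Q\bigl(a,\{b:W(b)\geq W(a)+\delta\}\bigr)\geq q\qquad\text{whenever }W(a)<w .
\]
Then, from every initial state, $\E[W(a^t)]\geq w-\delta$ for all $t\geq6n^{7k+34}/q$.
\end{proposition}

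\begin{proof}
Let $L=n^{6k+32}$, $B=\lceil n^{k+2}/q\rceil$ and $\tau=3L(B+1)\leq6n^{7k+34}/q$. The rule is time-homogeneous and the initial state is arbitrary, so it suffices to treat $t=\tau$. Divide these stages into $B+1$ blocks of length $3L$. By Lemma~\ref{lem:reset}, the first block contains a common reset, except with probability $e^{-n}$. We consider only the trials after this reset. A trial begins when some agent's $\nu$-coin succeeds in an idle round.

\emph{The incumbent does not deteriorate.} There are at most $\tau$ trials. By Lemmas~\ref{lem:reset} and~\ref{lem:trial}, some bad challenger is adopted with probability at most $\tau n^{-2n}\leq e^{-n}$. Otherwise $W(\bar a)$ is nondecreasing.

\emph{The incumbent improves.} Call a block \emph{productive} if $W(\bar a)\geq w$ at some time in it, or if a good challenger is adopted in it. We claim that each of the last $B$ blocks is productive with conditional probability at least $q/2$.

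A reset makes the agents idle within $L$ stages, except with probability $e^{-n}$. Idle agents have a work stage at least once in every three stages. So a trial begins within $L$ further stages, except with probability $e^{-\nu L/4}=e^{-n/4}$. Suppose that $W(\bar a)<w$ at this point. Without alarms, a good challenger would be drawn and adopted within $n^{5k+26}$ rounds with probability at least $q(1-2/n)$. These rounds take at most $L$ stages. Independently, they contain no alarm with probability at least $1-\zeta n^{5k+27}=1-1/n$. This proves the claim.

The number of productive blocks thus dominates a binomial variable of mean at least $n^{k+2}/2$. By the Chernoff bound, it exceeds $n/\delta=2n^{k+1}$, except with probability $e^{-n}$. A nondecreasing quantity in $[0,n]$ cannot rise by $\delta$ more than $n/\delta$ times. Hence $W(\bar a)\geq w$ at stage $\tau$.

\emph{The incumbent is played.} A trial begins at any given stage with probability at most $n\nu$, and it ends no later than the next reset. By Lemma~\ref{lem:reset}(ii), a trial is in progress at stage $\tau$ with probability at most
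\[
n\nu\Bigl(10+\sum_{j\geq9}e^{-\zeta j/3}\Bigr)\leq\frac{4n\nu}{\zeta}=4n^{-k-2}.
\]
Altogether, $P(W(a^\tau)<w)\leq3e^{-n}+4n^{-k-2}\leq\delta/n$. The result follows because $W\geq0$ and $w\leq n$.
\end{proof}

Let $W_{\rm loc}$ be the smallest welfare of a joint action at which no unilateral change raises $W$ by $\Delta$ or more.

\begin{theorem}[Main Result]\label{thm:main}
Under Assumption~\ref{assm}, FMC uses $O(k)$ moods and two action registers. In every game, with exact or noisy payoffs and from every initial state,
\begin{align}
\E[W(a^t)]&\geq W^*-n^{-k}&&\text{for all }t\geq|A|\,n^{7k+35},\label{eq:global}\\
\E[W(a^t)]&\geq W_{\rm loc}-n^{-k}&&\text{for all }t\geq n^{7k+37}.\label{eq:local}
\end{align}
\end{theorem}

\begin{proof}
The call that decides how the challenger is drawn is heard with probability $1-(1-1/n)^n\in[1/2,3/4]$. If it is heard, the challenger is uniform on $A$. So a maximizer of $W$ is proposed with probability at least $1/(2|A|)$, and it is good whenever $W(\bar a)<W^*-\delta$. Proposition~\ref{prop:climb} with $w=W^*-\delta$ and $q=1/(2|A|)$ gives \eqref{eq:global}.

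Any given unilateral change is proposed with probability at least $\frac14n^{-2}(1-1/n)^{n-1}\geq1/(11n^2)$. If $W(\bar a)<W_{\rm loc}$, one such change is good. Taking $w=W_{\rm loc}$ and $q=1/(11n^2)$ gives \eqref{eq:local}.
\end{proof}

\begin{remark}
If every suboptimal joint action loses at least $\Delta_1$, then \eqref{eq:global} shows that an exact maximizer is played with probability at least $1-n^{-k}/\Delta_1$. The maximizer need not be unique. The factor $|A|$ is necessary even for a central planner, as one sees by letting a single random joint action pay $1$ and all the others pay $0$.
\end{remark}

\begin{remark}
Suppose that $W$ is a monotone submodular function of the set of chosen actions, as in sensor coverage. The exchange argument of \cite{fnw} gives $W^*\leq2W_{\rm loc}+n\Delta$. So FMC secures half of the optimum, up to $O(n\Delta)$, in time polynomial in $n$, however $W$ is divided among the agents.
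\end{remark}

\begin{remark}
With exact payoffs, the constraints $u_i(a)>\lambda_i$ of \cite{kds} can be included. Replace $u_i$ by $\ind{u_i>\lambda_i}(n+u_i)/(n+1)$. Every feasible joint action then beats every infeasible one by at least $1/(n+1)$, and welfare differences between feasible ones are divided by $n+1$. Increasing $k$ by two compensates for this.
\end{remark}

We now remove the communication. Let $t_j=n^2/\theta_j$ for $j=0,\dots,5$.

\begin{lemma}\label{lem:wave}
Run silent FMC in an interdependent game with exact payoffs, with $1/\rho\geq4n$ an integer. Each of the following statements fails with probability $O(n^4\rho+ne^{-n^2})$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item From any state, all agents are simultaneously excited within $2t_5$ stages.
\item From a state in which all are excited, the agents complete a \emph{cycle} within $2t_5$ stages: they correctly execute one stage of FMC and are all excited again. They play the joint action of that FMC stage in all but $2t_1$ stages of the cycle. If the FMC stage has no call, the cycle contains a success of coin 5.
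\end{enumerate}
\end{lemma}

\begin{proof}
We use two estimates, which hold from any stopping time. First, a given agent's coin $j$ succeeds within $t_j$ stages, except with probability $e^{-n^2}$. Second, no coin of index greater than $j$ succeeds for any agent within $2nt_j$ stages, except with probability $5n\cdot2nt_j\theta_{j+1}=10n^4\rho$. We use the first estimate $O(n)$ times and the second $O(1)$ times, and we argue outside their exceptional events.

Call a state \emph{calm} if nobody is excited and the benchmark of every early or late agent equals its payoff at the prescribed joint action $a$. Call it \emph{ready} if, in addition, nobody is resting. A calm state becomes ready within $t_2$ stages, because every agent sees coin 2 and nobody sees a higher coin.

Suppose that some agents become excited in a ready state. No coin succeeds during the next $nt_0$ stages, so the set $I$ of excited agents can only grow. The agents outside $I$ keep playing $a_{-I}$. By interdependence, as long as $I\neq N$, each stage enlarges $I$ with probability at least $1/|A|=\theta_0$. So this \emph{wave} excites everyone within $nt_0$ stages, except with probability $ne^{-n^2}$.

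(i) During the first $2nt_1$ stages no coin of index at least 2 succeeds, so nobody stops resting. Each agent therefore has at most one excited spell, which lasts at most $t_1$ stages. A stage that starts with nobody excited either starts in a calm state or excites someone, and the latter happens at most $n$ times. Hence a calm state is reached within $nt_1+n+1\leq2nt_1$ stages, and a ready state within $t_2$ more. Within $t_4+t_5$ further stages someone becomes excited, and a wave follows.

(ii) After $t_1$ stages everyone is resting. After $t_2$ more, everyone is early, has stored $u_i(a)$, and has decided whether to call as in FMC. If someone would call, a wave starts within $t_3$ stages and ends before any coin 4 succeeds. All agents then update as if a call had been heard. If nobody would call, everyone is late within $t_4$ stages, before any coin 5 succeeds. Coin 5 then starts a wave within $t_5$ stages, and all agents update as if no call had been heard. The joint action can differ from $a$ only in the first $t_1$ stages and during the wave, which lasts at most $nt_0\leq t_1$ stages.

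In both parts the durations sum to at most $2t_5$.
\end{proof}

\begin{theorem}[No Communication]\label{thm:silent}
Under Assumption~\ref{assm}, there is a silent rule with $O(k)$ moods, two action registers and one payoff register, whose parameters depend only on $n$, $k$ and $|A|$, with the following property. In every interdependent game with exact payoffs, and from every initial state,
\[
\E[R_T]\leq n^{-k}\,T\qquad\text{for all }T\geq|A|^7n^{O(k)}.
\]
\end{theorem}

\begin{proof}
Use silent FMC with $k'=k+5$ in place of $k$ in \eqref{eq:parameters}, and set
\[
J=|A|\,n^{8k'+36},\qquad\rho=\frac1{Jn^{k+6}},\qquad T_0=\frac{J}{n^2\theta_5}=|A|^7n^{O(k)}.
\]
Since $J\leq n^{n+O(k)}$, Lemma~\ref{lem:wave} shows that the start-up in (i) and the next $J$ cycles all succeed, except with probability $O(n^{-k-2})$.

Couple these cycles with a run of FMC that starts from the FMC states at the end of the start-up and uses the same draws for calls and updates. The two agree as long as the cycles succeed. Let $R_J'$ be the regret of this run. Theorem~\ref{thm:main} holds from every initial state, so
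\[
\E[R_J']\leq n\cdot|A|\,n^{7k'+35}+Jn^{-k'}=2Jn^{-k'} .
\]

By Lemma~\ref{lem:reset}(i), more than $J/4$ of the $J$ simulated stages have no call, and each of these uses a success of coin 5. The number of such successes in $T_0$ stages is binomial with mean $J/n$. It exceeds $J/4$ with probability at most $2^{-J/4}$. Thus, except with probability $O(n^{-k-2})$, the first $T_0$ stages lie within the start-up and $J$ successful cycles. In that event
\[
R_{T_0}\leq2nt_5+2nJt_1+2t_5R_J' .
\]
In all cases $R_{T_0}\leq nT_0$. Using $t_5/T_0=n^4/J$ and $t_1=\rho^4t_5$, we obtain
\[
\frac{\E[R_{T_0}]}{T_0}\leq\frac{2n^5}{J}+2n^5\rho^4+4n^{4-k'}+O(n^{-k-1})\leq\frac{n^{-k}}2 .
\]
This holds from every initial state. Any horizon $T\geq T_0$ is covered by at most $2T/T_0$ intervals of length $T_0$, which completes the proof.
\end{proof}

For the converse, we use the following standard consequence of the Markov chain tree theorem \cite{lr}.

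\begin{lemma}\label{lem:tree}
Consider two Markov chains on the same $V$ states, each having a state that is reachable from all others. If their off-diagonal transition probabilities agree up to a factor $e^{1/(4V)}$, then their stationary probabilities agree up to a factor $e^{1/2}$.
\end{lemma}

\begin{proof}
The tree theorem states that the stationary probability of a state is proportional to the total weight of the spanning trees directed toward it, where the weight of a tree is the product of its $V-1$ transition probabilities. Each such total, and hence also the normalizing constant, changes by a factor of at most $e^{1/4}$.
\end{proof}

\begin{theorem}[Converse]\label{thm:lower}
There is an absolute constant $C$ such that the following holds for all $n\geq2$ and $T\geq5$. Take any finite-memory rule with $s$ moods and $r$ registers of each kind, possibly designed for this $n$ and $T$. Fix any initial state with zero payoff registers, and let $S=8^rs$. Then there are interdependent games with two actions per agent in which, respectively,
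\begin{align}
\E[R_T]&\geq T\,n^{-CS}&&\text{with noisy payoffs},\label{eq:noisy}\\
\E[R_T]&\geq T\,(n^S\log T)^{-CS^2}&&\text{with exact payoffs}.\label{eq:exact}
\end{align}
\end{theorem}

\begin{proof}
\emph{The games.} Let $A_i=\{0,1\}$ and $|a|=\sum_ia_i$. For $x,y\in(1/2,1]$, define the game $G(x,y)$ as follows. If $0<|a|<n$, everyone receives $(|a|\bmod2)/4$. At $\mathbf0$ and $\mathbf1$ everyone receives $1/2$, except that $u_1(\mathbf1)=x$ and $u_2(\mathbf0)=y$. Changing one action changes every payoff, so the game is interdependent. The optimum is $\mathbf1$ if $x>y$ and $\mathbf0$ if $x<y$. Every other joint action loses at least $|x-y|$.

\emph{The chain.} Each agent sees at most four payoff values. Record each payoff register by a label saying which of them it holds. An agent then has at most $S$ states, and this set does not depend on $x$ or $y$. Agents $3,\dots,n$ are interchangeable. We therefore obtain a Markov chain by recording the states of agents 1 and 2, the number of other agents in each state, and whether the last joint action was $\mathbf0$, $\mathbf1$ or neither (initially neither). It has $V\leq3S^2n^S$ states.

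Fix $y$, let $\lambda=4/T$, and define
\[
F(x)=\sum_{t\geq1}\lambda(1-\lambda)^{t-1}P(a^t=\mathbf1)\qquad\text{in }G(x,y).
\]
Suppose the chain is restarted at its initial state with probability $\lambda$ per step. Then $(1-\lambda)F(x)$ is the stationary probability that the last joint action is $\mathbf1$. Hence Lemma~\ref{lem:tree} applies to ratios of values of $F$.

Let $x<y<x'$. Suppose that, in both $G(x,y)$ and $G(x',y)$, the expected number of suboptimal stages up to $T$ is at most $T/20$. The discounted frequency of suboptimal play is then at most $\lambda T/20+e^{-4}<1/4$ in both games, so
\begin{equation}\label{eq:separate}
F(x)<1/4\qquad\text{and}\qquad F(x')>3/4 .
\end{equation}
Consequently, if \eqref{eq:separate} fails with $y=(x+x')/2$, one of the two games has $\E[R_T]\geq T(x'-x)/40$.

\emph{Noisy payoffs.} Make the payoff of agent 1 at $\mathbf1$ a Bernoulli variable of mean $x$. This agent still sees at most four values. Every transition probability is a nonnegative combination of $1$, $x$ and $1-x$, with coefficients independent of $x$. Take $x=\frac34-\frac1{64V}$ and $x'=\frac34+\frac1{64V}$. The two chains agree entrywise up to a factor $e^{1/(4V)}$. So $F(x')\leq e^{1/2}F(x)$ and \eqref{eq:separate} fails. This gives $\E[R_T]\geq T/(1280V)$ and proves \eqref{eq:noisy}.

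\emph{Exact payoffs.} A step of agent 1 is described by its state, its action, its payoff label, its own bit, the common bit, and its next state. There are at most $d=32S^2$ such descriptions $\omega$. Let $\pi_x(\omega)$ be the product of the probabilities of the three draws that agent 1 makes in $\omega$. These numbers do not depend on $y$. Every transition probability of the chain is a nonnegative combination of them. The coefficients are probabilities of the other agents' draws and do not depend on $x$. In each row, the coefficients of any one $\pi_x(\omega)$ sum to at most one.

Let $\kappa=\lambda/(20d)$. Partition $[0,1]$ into $[0,\kappa)$ and at most $1+4V\log(1/\kappa)$ intervals whose endpoints have ratio at most $e^{1/(4V)}$. This sorts the vectors $\pi_x$ into at most
\[
L=\lceil2+4V\log(5dT)\rceil^{d}
\]
classes. Two of the numbers $\frac12+\frac{j}{2(L+1)}$, $j=1,\dots,L+1$, therefore lie in the same class. Call them $x<x'$, and let $y$ be their midpoint.

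In both chains, replace every $\pi(\omega)<\kappa$ by zero and move the lost probability to the diagonal. This changes each row by at most $d\kappa$ in total variation. It thus changes $P(a^t=\mathbf1)$ by at most $td\kappa$, and $F$ by at most $d\kappa/\lambda=1/20$. If \eqref{eq:separate} held, the modified values of $F$ would be below $0.3$ and above $0.7$. But Lemma~\ref{lem:tree} shows that they agree up to a factor $e^{1/2}<7/3$. So \eqref{eq:separate} fails, and one of the two games has $\E[R_T]\geq T/(80(L+1))$. Substituting the bounds on $V$ and $d$ proves \eqref{eq:exact}.
\end{proof}

\begin{corollary}\label{cor:iff}
Consider games with two actions per agent and exact payoffs, and let $\Delta_n>0$. The following are equivalent.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For some $k$, we have $\Delta_n\geq n^{-k}$ for all large $n$.
\item For some constants $s,r,c$ and all large $n$, a rule with $s$ moods and $r$ registers of each kind guarantees $\E[R_T]\leq\Delta_nT$ for all $T\geq|A|^c$, in every game and from every initial state.
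\item Statement (ii) holds for silent rules and interdependent games.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $|A|=2^n$, so $n^{O(k)}\leq|A|$ for large $n$. Theorems~\ref{thm:main} and~\ref{thm:silent} show that (i) implies (ii) and (iii). For the reverse implications, apply \eqref{eq:exact} at a horizon $T\geq|A|^c$ with $\log T=O(n)$.
\end{proof}

With noisy payoffs the characterization is sharper. Fix $r\geq2$, and let $s$ exceed a suitable constant. By \eqref{eq:global} and \eqref{eq:noisy}, the best worst-case accuracy for large $n$ is $n^{-\Theta(s)}$. An accuracy of this form is reached in $|A|\,n^{O(s)}$ stages, and no amount of waiting changes the order of the exponent.

\section{Example}\label{sec:example}

We compare FMC with SBC-PE analytically. In SBC-PE \cite{kds}, the agents play uniformly at random for $K$ stages. A feasible joint action $a$ is endorsed by all of them with probability $\epsilon^{n-W(a)}$. Each agent then commits to its most frequently endorsed action. We let ties be broken uniformly and make every joint action feasible.

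Take $n\geq3$ agents with actions $\{0,1\}$, and let $0<\Delta\leq1$. Set $W(\mathbf1)=2\Delta$, $W(a)=\Delta$ if $a_1=0$, and $W(a)=0$ otherwise. Each agent receives $W(a)/n$. Write $z=\epsilon^{-\Delta}>1$. The endorsement probabilities of actions $1$ and $0$ of agent 1 are proportional to $z^2+|A|/2-1$ and $z|A|/2$. These two quantities differ by $(z-1)(z+1-|A|/2)$.

If $z\leq|A|/2-1$, agent 1 therefore commits to the wrong action with probability at least $1/2$, whatever $K$ is. If $z>|A|/2-1$, a stage produces an endorsement with probability at most $\epsilon^{n-2\Delta}=z^{2-n/\Delta}$. Without any endorsement, agent 1 errs with probability $1/2$. So, for every choice of $\epsilon$, finding the optimum with probability $3/4$ requires
\[
K\geq\tfrac12\bigl(|A|/2-1\bigr)^{n/\Delta-2}.
\]
For $\Delta=1/n$ this is $2^{\Omega(n^3)}$ stages. In the same game, FMC with $k=2$ plays the optimum with probability at least $1-1/n$ at every stage after $2^nn^{O(1)}$.

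\section{Discussion \& Conclusion}\label{sec:conclusion}

Mood dynamics can be about as fast as search. A bounded number of moods and one common bit suffice to match a central planner up to a factor polynomial in $n$, at any inverse-polynomial accuracy. In interdependent games, polynomial time does not even require the bit. What bounded memory does limit is the accuracy, and Corollary~\ref{cor:iff} locates that limit.

\begin{remark}
For fixed $n$, the proof of \eqref{eq:exact} needs neither identical agents nor the restriction to one bit. Suppose that the agents follow different finite-memory rules, observe the joint action, and exchange messages from any fixed finite alphabet. Record all of their states in the chain. Then $V$ and $d$ are still independent of $T$, and the worst-case regret is at least $T/(\log T)^{O(1)}$. Thus no such rule has a regret bound $O(T^{1-c})$, with $c>0$, uniformly over games.
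\end{remark}

The results are asymptotic in $n$. We have not optimized the exponents, and we make no claim that the parameters in \eqref{eq:parameters} are practical. Two quantitative questions remain open. The first is whether silent rules can reduce $|A|^7$ to $|A|^{1+o(1)}$. The second concerns exact payoffs and a fixed number of registers. There, our bounds place the number of moods needed for accuracy $n^{-k}$ in polynomial time between $\Omega(k^{1/3})$ and $O(k)$. This determines the number of bits of mood as $\Theta(\log k)$, but leaves the exponent of $k$ open.

\begin{thebibliography}{99}

\bibitem{myp} J.~R. Marden, H.~P. Young, and L.~Y. Pao, ``Achieving Pareto optimality through distributed learning,'' \emph{SIAM J. Control Optim.}, vol.~52, no.~5, pp.~2753--2770, 2014.

\bibitem{py} B.~S.~R. Pradelski and H.~P. Young, ``Learning efficient Nash equilibria in distributed systems,'' \emph{Games Econ. Behav.}, vol.~75, no.~2, pp.~882--897, 2012.

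\bibitem{wind} J.~R. Marden, S.~D. Ruben, and L.~Y. Pao, ``A model-free approach to wind farm control using game theoretic methods,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~21, no.~4, pp.~1207--1214, 2013.

\bibitem{mb} A.~Menon and J.~S. Baras, ``A distributed learning algorithm with bit-valued communications for multi-agent welfare optimization,'' in \emph{Proc. IEEE CDC}, 2013, pp.~2406--2411.

\bibitem{shah} D.~Shah and J.~Shin, ``Dynamics in congestion games,'' in \emph{Proc. ACM SIGMETRICS}, 2010.

\bibitem{borowski} H.~Borowski and J.~R. Marden, ``Fast convergence in semianonymous potential games,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~4, no.~2, 2017.

\bibitem{got} I.~Bistritz and A.~Leshem, ``Game of thrones: Fully distributed learning for multiplayer bandits,'' \emph{Math. Oper. Res.}, vol.~46, no.~1, pp.~159--178, 2021.

\bibitem{sic} E.~Boursier and V.~Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in \emph{Proc. NeurIPS}, 2019.

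\bibitem{kds} S.~T. Kiremitci, A.~S. Donmez, and M.~O. Sayin, ``Achieving Pareto optimality in games via single-bit feedback,'' arXiv:2509.25921, 2025.

\bibitem{kds2} S.~T. Kiremitci, A.~S. Donmez, and M.~O. Sayin, ``Decentralized optimal equilibrium learning in stochastic games via single-bit feedback,'' arXiv:2602.12830, 2026.

\bibitem{ks} S.~T. Kiremitci and M.~O. Sayin, ``Decentralized optimal equilibrium learning over dynamic networks,'' arXiv:2609.17601, 2026.

\bibitem{pop} D.~Angluin, J.~Aspnes, Z.~Diamadi, M.~J. Fischer, and R.~Peralta, ``Computation in networks of passively mobile finite-state sensors,'' \emph{Distrib. Comput.}, vol.~18, no.~4, pp.~235--253, 2006.

\bibitem{beeps} S.~Gilbert and C.~Newport, ``The computational power of beeps,'' in \emph{Proc. DISC}, 2015.

\bibitem{gh} J.~M. Greenberg and S.~P. Hastings, ``Spatial patterns for discrete models of diffusion in excitable media,'' \emph{SIAM J. Appl. Math.}, vol.~34, no.~3, pp.~515--523, 1978.

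\bibitem{hc} M.~E. Hellman and T.~M. Cover, ``Learning with finite memory,'' \emph{Ann. Math. Statist.}, vol.~41, no.~3, pp.~765--782, 1970.

\bibitem{lr} F.~T. Leighton and R.~L. Rivest, ``Estimating a probability using finite memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~6, pp.~733--742, 1986.

\bibitem{ds} C.~Dwork and L.~Stockmeyer, ``A time complexity gap for two-way probabilistic finite-state automata,'' \emph{SIAM J. Comput.}, vol.~19, no.~6, pp.~1011--1023, 1990.

\bibitem{fnw} M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey, ``An analysis of approximations for maximizing submodular set functions II,'' \emph{Math. Program. Study}, vol.~8, pp.~73--87, 1978.

\end{thebibliography}
\end{document}
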